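# Recovering Finite-Tree Vapnik-Červonenkis Classes from the Law of a Gaussian Supremum

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The paths from the root of a finite metric tree form a Vapnik-Červonenkis class of index 1. We show that if such a class covers a set of probability less than 1, then the limit law of its two-sided Kolmogorov statistic determines the rooted tree and all its edge lengths. The restriction on the probability cannot be omitted. The law of the supremum of the isonormal process, one-sided or two-sided, determines the tree without this restriction. The edge lengths need not be generic.

Keywords and phrases. Empirical process, Vapnik-Červonenkis class, Brownian bridge, tree-indexed Brownian motion, identifiability, shuffle algebra.

AMS 2020 subject classifications. Primary 60G15; secondary 62E10, 60F10, 05C05.

## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations from a probability space $(\Omega,\mathscr A,P)$. For $\mathscr C\subset\mathscr A$ put

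$$D_n(\mathscr C)=n^{1/2}\sup_{C\in\mathscr C}|P_n(C)-P(C)|.$$

Write $W_P$ for the isonormal process and $G_P(C)=W_P(C)-P(C)W_P(\Omega)$. We consider four suprema over $\mathscr C$:

$$D=\sup|G_P|,\qquad D^+=\sup G_P,\qquad U=\sup|W_P|,\qquad U^+=\sup W_P .$$

For a suitably measurable Vapnik-Červonenkis (VC) class, $D_n(\mathscr C)$ converges in law to $D$ (Dudley, 1978). The variables $U$ and $U^+$ arise when the sample size is Poisson, as in Kac (1949).

A class of index $S(\mathscr C)=1$ that contains $\emptyset$ has a treelike ordering by inclusion (Dudley, 1984). We study the *tree classes*, defined in Section 2, which have finitely many branches along which $P$ increases continuously. Under the distance $P(A\triangle B)$ such a class is a finite metric tree rooted at $\emptyset$. Its total length is $L=P(\bigcup\mathscr C)$.

Smith (1987) considered a stem of length $p_1$ carrying $k-1$ terminal edges of lengths $p_2,\dots,p_k$, where

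$$p_1+\dots+p_k=1,\qquad p_1<\tfrac12<p_1+p_j\quad(j\ge2).\tag{1.1}$$

She proved that

$$\Pr\{D^+>M\}\sim(k-1)e^{-2M^2}\qquad(M\to\infty);\tag{1.2}$$

see also Smith and Dudley (1992). Talagrand (1994) later bounded the tails for all classes of index $d$ by $K_dM^{2d-1}e^{-2M^2}$, $M\ge1$. These results pass from the class to the distribution. Read in the other direction, (1.2) says that the distribution counts the terminal edges. Does it determine the whole tree?

Identification of a finite Gaussian vector from its maximum goes back to Anderson and Ghurye (1977) for independent coordinates, and to Basu and Ghosh (1978) in dimension two. Mukherjea (2010) surveys further special cases. For metric graphs, Gutkin and Smilansky (2001) showed that the Laplace spectrum determines a simple graph whose edge lengths are rationally independent. Evans and Lanoue (2018) asked whether a tree is determined by the joint law of the lengths of the subtrees spanned by successively sampled leaves, and Lin (2026) proved that it is. We know of no earlier result that recovers a tree from the law of a Gaussian supremum.

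The main difficulty comes from coincidences among the lengths. For example, join three stems at the root, give them either $2,5,5$ or $3,3,6$ terminal edges, and make all edges equally long. The two trees have the same unlabelled lists of variances and covariances at their vertices. Allowing all such coincidences, we shall prove:

(1.3) *among tree classes, the law of $D$ determines $L$, and if $L<1$ it determines the rooted metric tree;*

(1.4) *among tree classes, for every $L\le1$, the law of $U$ determines the rooted metric tree, and so does the law of $U^+$.*

In both statements it is enough to know the tail up to an error that is $O(e^{-\gamma M^2})$ for every $\gamma$. For $L=1$ the law of $D$ can fail to locate the root (Remark 4.2). For $D^+$ we prove only that the classes (1.1) with $k\ge3$ are distinguished from one another (Theorem 4.3).

The proof expands the tail in iterated Gaussian integrals. An extreme part of this expansion is an element of the shuffle algebra, and its irreducible factors correspond to the branches at the root. This gives (1.4). An expansion at $M=0$ then reduces (1.3) to (1.4).

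## 2. Exact Expansions of Gaussian Tails

A *tree* $T$ will mean a finite rooted tree with at least one edge, whose edges are real intervals of positive length. The root is $o$, and $V$ is the set of the other vertices. For $v\in V$ let $v^-$ be the parent of $v$, let $\ell_v$ be the length of $[v^-,v]$, and let $d_v$ be the number of children of $v$. We erase the vertices $v\in V$ with $d_v=1$. Let $h(t)$ be the distance from $o$ to $t\in T$, and let $L=\sum_v\ell_v$. We write $T\cong T'$ if some isometry between the trees takes root to root.

A *branch* is an edge at the root together with everything above it. A tree with only one branch is *planted*, and its root edge is its *stem*.

Suppose $L\le1$. Let $\psi:\Omega\to T\cup\{*\}$ carry $P$ to length measure on $T$, with the remaining mass $1-L$ at $*$. The *tree class* with tree $T$ consists of the sets $C_t=\psi^{-1}((o,t])$, $t\in T$. We use continuous versions of $W(t)=W_P(C_t)$ and $G(t)=G_P(C_t)$. Primes will refer to a second tree class.

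**Remark 2.1.** If two points lie in one $C_t$, their images lie on one path from the root, and every member containing the higher point contains the lower. Hence $S(\mathscr C)=1$. Also $P(C_s\cap C_t)=h(s\wedge t)$, where $s\wedge t$ is the last common point of $[o,s]$ and $[o,t]$. So $T$ determines the laws of $W$ and $G$, and $W$ is Brownian motion indexed by $T$.

**Remark 2.2.** We use the following standard facts about $W$. For $A\subset V$ the covariance matrix $\Gamma_A$ of $(W(v))_{v\in A}$ is nonsingular, and

$$z^{\mathsf T}\Gamma_A^{-1}z=\min\Big\{\int_T(f')^2:\ f(o)=0,\ f=z\text{ on }A\Big\}.\tag{2.1}$$

The unique minimizer is $f(t)=E[W(t)\mid W=z\text{ on }A]$. It is linear on each edge. At a vertex of $V\setminus A$ it is an average, with positive weights, of its values at the neighboring vertices.

We now introduce the functions in which tails will be expanded. A *letter* is a positive real number. A *word* $w=(a_1,\dots,a_r)$ has *length* $r$ and *weight* $\|w\|=a_1+\dots+a_r$. The word $aw$ is $w$ with the letter $a$ put in front. With $\kappa_a=(2a/\pi)^{1/2}$, define for $M>0$

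$$I_\emptyset(M)=1,\qquad I_{aw}(M)=\int_M^\infty\kappa_ae^{-ax^2/2}I_w(x)\,dx .$$

These functions are nonincreasing, and $I_{(a)}(M)\le e^{-aM^2/2}$. By induction, $0<I_w(M)\le e^{-\|w\|M^2/2}$.

An *expansion* of a function $F$ is an identity

$$F(M)=\sum_{c\ge0,\ w}\alpha(c,w)\,e^{-cM^2/2}I_w(M),\qquad M>0.\tag{2.2}$$

The *order* of a term is $c+\|w\|$. We require that only finitely many nonzero terms have order below any given number, and that $\sum|\alpha(c,w)|e^{-\varepsilon(c+\|w\|)}<\infty$ for every $\varepsilon>0$. Such an $F$ is continuous, so for the suprema expanded below we need not distinguish $<M$ from $\le M$.

The next proof adapts the minimal-relation argument for independence of iterated integrals; compare Deneufchâtel et al. (2011). Basu and Ghosh (1978) had already used the non-elementary character of the normal integral for identification.

**Lemma 2.3.** *If $F$ has an expansion and $F(M)=O(e^{-\gamma M^2})$ as $M\to\infty$, then all coefficients of order less than $2\gamma$ vanish. In particular, expansions are unique.*

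Proof. By induction and integration by parts, $e^{\|w\|M^2/2}I_w(M)$ has an asymptotic series $\hat I_w$ in powers of $1/M$. These series satisfy $\hat I_\emptyset=1$ and

$$\Big(\frac d{dM}-\|aw\|M\Big)\hat I_{aw}=-\kappa_a\hat I_w .$$

We claim that they are linearly independent over the rational functions of $M$.

If not, take a nontrivial finite relation $\sum r_w\hat I_w=0$ whose greatest word length $m$ is least and which, subject to this, has the fewest words of length $m$. Then $m\ge1$. Normalize so that $r_{w_0}=1$ for a word $w_0=aw_1$ of length $m$. Applying $d/dM-\|w_0\|M$ gives a relation in which $\hat I_w$ has coefficient

$$r_w'+(\|w\|-\|w_0\|)Mr_w-\sum_b\kappa_br_{bw}.\tag{2.3}$$

The word $w_0$ has disappeared, and no new word of length $m$ or more has appeared. By minimality, every coefficient (2.3) is zero.

For a word $w$ of length $m$ the last sum in (2.3) is empty. A nonzero rational function $r$ has $r'/r\to0$ at infinity, so $r_w=0$ unless $\|w\|=\|w_0\|$. In particular $r_{bw_1}=0$ for $b\ne a$. Now (2.3) for $w_1$ says that $r=r_{w_1}$ solves

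$$r'-aMr=\kappa_a .$$

A pole of $r$ would give a pole of higher order on the left, so $r$ is a polynomial. The left side is then zero or of positive degree. This contradiction proves the claim.

Let $\lambda$ be the least order of a nonzero term of (2.2), if there is one. The terms of order $\lambda$ involve distinct words. By the claim, their sum is asymptotic to $\beta M^{-j}e^{-\lambda M^2/2}$ for some $j$ and some $\beta\ne0$. The other terms sum to $O(e^{-\lambda'M^2/2})$ with $\lambda'>\lambda$. Therefore $\lambda\ge2\gamma$. □

Expansions are produced by a familiar recursion over the faces of a polyhedron; see Koyama (2013) for related differential systems.

**Lemma 2.4.** *Let $(Y_1,\dots,Y_m)$ be centered Gaussian with covariance matrix $\Gamma$, possibly singular. Let $z\in\mathbf R^m$ and*

$$H(M)=\Pr\{Y_i>Mz_i\text{ for all }i\}.$$

*(a) $H$ is a finite linear combination of functions $I_w$ with $w$ of length at most $m$. The sum of the absolute values of the coefficients has a bound depending only on $m$.*

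*(b) Suppose $\Gamma$ is nonsingular. For an ordering $i_1,\dots,i_m$ of the indices, condition on $Y_{i_j}=z_{i_j}$ for $j<r$. Denote the conditional mean of $Y_{i_r}$ by $z_{i_r}-\zeta_r$ and its conditional variance by $s_r$. The terms of length $m$ in $H$ are*

$$2^{-m}\sum\Big(\prod_r\operatorname{sgn}\zeta_r\Big)I_{(\zeta_1^2/s_1,\dots,\zeta_m^2/s_m)},$$

*summed over the orderings with all $\zeta_r\ne0$. The first $r$ letters add up to $z_A^{\mathsf T}\Gamma_A^{-1}z_A$, where $A=\{i_1,\dots,i_r\}$.*

Proof. We use induction on $m$. If some $Y_i$ is zero, or two of the pairs $(Y_i,z_i)$ are proportional, then either $H\equiv0$ or one inequality can be dropped.

Otherwise the ratios $Y_i/z_i$ with $z_i\ne0$ are almost surely distinct. They are the only values of $M$ at which the indicator of our event can jump. Sum its jumps in $(M,\infty)$ and take expectations. With $a_i=z_i^2/\Gamma_{ii}$, the ratio $Y_i/z_i$ has density $\frac12\kappa_{a_i}e^{-a_ix^2/2}$, so

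$$H(M)=H(\infty)+\frac12\sum_{i:\,z_i\ne0}\operatorname{sgn}(z_i)\int_M^\infty\kappa_{a_i}e^{-a_ix^2/2}H_i(x)\,dx,\tag{2.4}$$

where $H_i(x)=\Pr\{Y_j>xz_j\text{ for }j\ne i\mid Y_i=xz_i\}$.

The function $H_i$ has the same form as $H$, with the $m-1$ variables $Y_j-Y_i\Gamma_{ij}/\Gamma_{ii}$ and the constants $z_j-z_i\Gamma_{ij}/\Gamma_{ii}$. Iterating (2.4) gives (a) and the formula in (b). The last assertion follows by factoring the density of $(Y_i)_{i\in A}$ into conditional densities. □

## 3. Recovering the Tree from $W_P$

Let $O$ be the set of $v\in V$ with $d_v$ even. It contains every leaf. For $A\subset V$ let $\operatorname{cap}A$ be the value of (2.1) at $z\equiv1$, and let $f_A$ be the minimizer.

We have $0\le f_A\le1$. If $A$ meets $[o,v]$ then $f_A(v)=1$. Otherwise $f_A(v)<1$, since the averaging property would carry the value 1 down to the root. In the same way $f_O>0$ off the root, since a zero would propagate up to a leaf.

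Call an ordering $v_1,\dots,v_m$ of $O$ *admissible* if each vertex precedes all its ancestors in $O$. Its word has the letters

$$a_r=\operatorname{cap}\{v_1,\dots,v_r\}-\operatorname{cap}\{v_1,\dots,v_{r-1}\}.$$

Apply Lemma 2.4(b) to $(W(v))_{v\in O}$ with $z\equiv1$. Then $\zeta_r=1-f_{\{v_1,\dots,v_{r-1}\}}(v_r)\ge0$, and all the $\zeta_r$ are positive exactly for the admissible orderings. In particular the $a_r$ are positive.

Let $\Psi_T$ be the formal sum of the words of all admissible orderings. Its coefficients are positive integers. All its words have length $|O|$ and weight $\operatorname{cap}O$.

**Lemma 3.1.** *The functions $\Pr\{U^+<M\}$ and $\Pr\{U<M\}$ have expansions with $c=0$ throughout. In each, the greatest word length is $|O|$. The terms of least weight among those of this length form a nonzero multiple of $\Psi_T$, with $I_w$ in place of $w$.*

Proof. Put $\chi(y)=\operatorname{sgn}\cos(\pi y/2)$. We first show that

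$$\Pr\{U<M\}=E\prod_{v\in O}\chi(W(v)/M).\tag{3.1}$$

The product is 1 when $U<M$. Traverse the edges upward one after another, parents before children. On $\{U\ge M\}$ let $\tau$ be the first point visited at which $|W|=M$. Almost surely $\tau$ is not a vertex. Reflect $W$ about the level $W(\tau)$ on the part of $T$ above $\tau$. This leaves $\tau$ unchanged and, by the strong Markov property, preserves the law of $W$.

The sum of $1-d_v$ over the vertices above $\tau$ is 1, so an odd number of these vertices belong to $O$. Since $\chi$ is odd about both $1$ and $-1$, the reflection changes the sign of the product. Its expectation over $\{U\ge M\}$ is therefore zero, which proves (3.1).

For almost every $y$,

$$\chi(y)=1+2\sum_{z\text{ odd}}(-1)^{(|z|+1)/2}\,1\{y/z>1\}.$$

Hence

$$\Pr\{U<M\}=\sum_{A\subset O}\ \sum_z2^{|A|}\Big(\prod_{v\in A}(-1)^{(|z_v|+1)/2}\Big)\Pr\{W(v)/z_v>M,\ v\in A\},\tag{3.2}$$

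where $z$ ranges over vectors of odd integers indexed by $A$. The same argument with $\operatorname{sgn}(1-y)$ in place of $\chi$ gives (3.2) for $U^+$, with only $z\equiv1$ present.

For nonempty $A$, the probability on the right is at most $\exp(-M^2\max_vz_v^2/2L)$. By Lemmas 2.3 and 2.4(a), it is a combination of words of weight at least $\max_vz_v^2/L$, with uniformly bounded coefficient sum. So (3.2) yields an expansion.

No word is longer than $|O|$. Words of length $|O|$ come only from $A=O$, and those coming from $z$ have weight $z^{\mathsf T}\Gamma_O^{-1}z$. For $U^+$ they sum to $(-1)^{|O|}\Psi_T$, as required.

For $U$, let $f$ be the minimizer in (2.1) for $z$. The function $\min(|f|,1)$ equals 1 on $O$, and its integral in (2.1) is at most that of $f$. Hence $z^{\mathsf T}\Gamma_O^{-1}z\ge\operatorname{cap}O$. Equality forces $|f|\le1$ and $|f|=f_O$. Since $f_O>0$ off the root, $z$ must then be identically $1$ or identically $-1$ on each branch.

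If there are $d$ branches, there are $2^d$ such vectors $z$. For each of them $(W(v)/z_v)_{v\in O}$ has the law of $(W(v))_{v\in O}$. The terms in question thus sum to $(-1)^{|O|}2^d\Psi_T$. □

It remains to recover $T$ from $\Psi_T$. We follow a known plan for distinguishing rooted trees, based on irreducibility and unique factorization, which Hasebe and Tsujie (2017) used for a different invariant.

The *shuffle algebra* is the real vector space with the words as a basis. The product of two words is the sum of all their interleavings, counted with multiplicity. By a theorem of Radford (1979), this is a polynomial algebra, freely generated by the Lyndon words. It is therefore a unique factorization domain whose units are the nonzero constants.

Suppose $T$ has branches $T_1,\dots,T_d$. Capacity is additive over the branches, and the admissible orderings for $T$ are the interleavings of those for the branches. Thus

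$$\Psi_T=\Psi_{T_1}\cdots\Psi_{T_d}.\tag{3.3}$$

**Lemma 3.2.** *If $T$ is planted, then $\Psi_T$ is irreducible in the shuffle algebra.*

Proof. If $T$ is a single edge, then $\Psi_T$ is a single letter, which is irreducible. Suppose $T$ is not a single edge.

Grade the algebra by the sum of the squares of the letters, and let $\Phi$ be the component of $\Psi_T$ of highest grade. The highest component of a product is the product of the highest components, and the highest component of a nonconstant element is nonconstant. So it suffices to prove that $\Phi$ is irreducible. We do this in two steps.

First, *every word of $\Phi$ has $a_1>a_2$.* Each vertex that is not a leaf has at least two leaves above it. Hence an admissible ordering begins with two leaves $u,v$. Exchanging them gives another admissible ordering, whose word differs only in the first two letters. Call its first two letters $b_1,b_2$. Then $a_1=1/h(u)$ and $b_1=1/h(v)$. With $p=h(u\wedge v)$,

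$$a_1+a_2=b_1+b_2=\frac{h(u)+h(v)-2p}{h(u)h(v)-p^2}<\frac1{h(u)}+\frac1{h(v)} .$$

The inequality holds because $0<p<\min(h(u),h(v))$; here we use that $T$ is planted. It says that $b_1>a_2$. If $a_1\le a_2$, then $b_1>\max(a_1,a_2)$, and so $b_1^2+b_2^2>a_1^2+a_2^2$. There is no cancellation in $\Psi_T$, so such a word cannot have the highest grade.

Second, *this property makes $\Phi$ irreducible.* Let $\partial_a$ be the linear map that takes $aw$ to $w$ and kills the words not beginning with $a$. It is a derivation of the shuffle algebra. For $X\ne0$ let $\deg_aX$ be the largest $j$ with $\partial_a^jX\ne0$. By Leibniz' rule and the absence of zero divisors, $\deg_a$ is additive over products.

Suppose $\Phi=\Phi_1\Phi_2$, and let $a$ be the least letter with $\partial_a\Phi\ne0$. For $b<a$ we have $\deg_b\Phi=0$, so $\partial_b\Phi_1=\partial_b\Phi_2=0$. By the first step,

$$\partial_b\partial_a\Phi=0\qquad\text{for all }b\ge a.\tag{3.4}$$

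Taking $b=a$ gives $\deg_a\Phi=1$, so we may assume that $\partial_a\Phi_2=0$. Then $\partial_a\Phi=(\partial_a\Phi_1)\Phi_2$. By (3.4) and the additivity of $\deg_b$, we get $\partial_b\Phi_2=0$ for every $b\ge a$. Thus every $\partial_b$ kills $\Phi_2$, and $\Phi_2$ is constant. □

**Lemma 3.3.** *If $\Psi_T$ and $\Psi_{T'}$ are proportional, then $T\cong T'$.*

Proof. A word is determined by its *resistances* $1/(a_1+\dots+a_r)$, which form a strictly decreasing positive sequence. Let $E_\ell$ be the linear map that adds $\ell$ to every resistance. It is injective.

Suppose $T$ is obtained by placing a tree $T_0$ with $d\ge1$ branches on top of an edge of length $\ell$. Minimizing in (2.1) over the value at the top of this edge gives

$$1/\operatorname{cap}_TA=\ell+1/\operatorname{cap}_{T_0}A$$

for nonempty $A\subset O(T_0)$. There are two cases.

(i) If $d$ is odd, then $O(T)=O(T_0)$ and $\Psi_T=E_\ell\Psi_{T_0}$. The last resistance of every word exceeds $\ell$.

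(ii) If $d$ is even, then the top of the new edge belongs to $O(T)$ and comes last in every admissible ordering. So $\Psi_T$ is obtained from $E_\ell\Psi_{T_0}$ by giving each word one more resistance, equal to $\ell$.

We now use induction on the total number of edges of $T$ and $T'$. By (3.3), Lemma 3.2 and unique factorization, the two trees have equally many branches, and the branches can be paired so that their sums $\Psi$ are proportional. If there are at least two branches, the induction hypothesis finishes the proof.

So let both trees be planted. If the words have length 1, both trees are single edges, and the letter gives the length. Otherwise let the stems have lengths $\ell\le\ell'$. They carry trees $T_0$ and $T_0'$, each with at least two branches. All words of $\Psi_T$ and $\Psi_{T'}$ have the same last resistance $r$, and $r\ge\ell'$.

Suppose $\ell<\ell'$. Then $r>\ell$, so case (i) holds for $T$ and $\Psi_T=E_\ell\Psi_{T_0}$. Let $T''$ be $T'$ with its stem shortened by $\ell$. Case (i) with $d=1$ gives $\Psi_{T'}=E_\ell\Psi_{T''}$. Hence $\Psi_{T_0}$ and $\Psi_{T''}$ are proportional. But the first is reducible by (3.3), and the second is irreducible by Lemma 3.2.

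Therefore $\ell=\ell'$. Both trees fall under (i) if $r>\ell$, and both fall under (ii) if $r=\ell$. In either case $\Psi_{T_0}$ and $\Psi_{T_0'}$ are proportional. By induction $T_0\cong T_0'$, and so $T\cong T'$. □

We can now prove (1.4). Let $R(T)$ be the sum of the reciprocal lengths of the edges at the root.

**Theorem 3.4.** *Consider two tree classes with trees $T$ and $T'$, and let $2\gamma>\max(R(T),R(T'))$. If*

$$\Pr\{U>M\}-\Pr\{U'>M\}=O(e^{-\gamma M^2})\qquad(M\to\infty),$$

*then $T\cong T'$. The same holds with the one-sided suprema of $W_P$ in place of $U$ and $U'$.*

Proof. In (2.1) take the function that rises linearly to 1 on each root edge and is constant above. This shows that $\operatorname{cap}O\le R(T)<2\gamma$, and likewise for $T'$.

By Lemma 2.3, the two expansions agree in all orders below $2\gamma$. Among these terms select the longest words, and among those the words of least weight. By Lemma 3.1 the result is a nonzero multiple both of $\Psi_T$ and of $\Psi_{T'}$. Lemma 3.3 applies. □

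## 4. Recovering the Tree from $G_P$

The process $G$ is not independent on different branches, so (3.3) has no direct counterpart for it. We shall instead recover the law of $U$ from that of $D$.

Let $g_\ell$ be the $N(0,\ell)$ density, and put $\rho=1-L$. For $y\in\mathbf R^V$ set $y_o=0$ and $b(y)=\sum_v(y_v-y_{v^-})$. Define

$$\mu(dy)=\sqrt{2\pi}\,g_\rho(b(y))\,dy .$$

When $\rho=0$ this means the limit as $\rho\downarrow0$, a positive multiple of Lebesgue measure on the hyperplane $b=0$.

The process $G$ is $W$ conditioned on $W_P(\Omega)=0$. Moreover $W_P(\Omega)$ is the sum of $b((W(v))_{v\in V})$ and an $N(0,\rho)$ variable independent of $W$. Given the values at the vertices, the edges carry independent Brownian bridges. Therefore

$$\Pr\{D<M\}=\int_{(-M,M)^V}\prod_{v\in V}q^M_{\ell_v}(y_{v^-},y_v)\,\mu(dy),\tag{4.1}$$

where $q^M$ is the transition density of Brownian motion killed at $\pm M$. With $dy$ in place of $\mu(dy)$, the integral is $\Pr\{U<M\}$. We use both classical series for $q^M$:

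$$q^M_\ell(x,y)=\sum_{j\in\mathbf Z}(-1)^jg_\ell\big((-1)^jy+2jM-x\big),\tag{4.2}$$

$$q^M_\ell(Mx,My)=M^{-1}\sum_{m\ge1}e^{-\pi^2m^2\ell/8M^2}\varphi_m(x)\varphi_m(y),\tag{4.3}$$

where $\varphi_m(x)=\sin(m\pi(x+1)/2)$.

**Theorem 4.1.** *Suppose that two tree classes satisfy*

$$\Pr\{D>M\}-\Pr\{D'>M\}=O(e^{-\gamma M^2})\qquad(M\to\infty)$$

*for every $\gamma$. Then $D$ and $D'$ have the same law, and $L=L'$. If $L<1$, then $T\cong T'$.*

Proof. We begin by showing that $\Pr\{D<M\}$ has an expansion. Insert (4.2) in (4.1), obtaining one integral $\pm J_j(M)$ for each $j\in\mathbf Z^V$.

With respect to Lebesgue measure on the support of $\mu$, the integrand of $J_j$ is a constant times $\exp(-Q_j(y,M)/2)$. Here $Q_j$ is a nonnegative quadratic form in $(y,M)$. The form $Q_j(y,0)$ is positive definite and depends only on the parities of the $j_v$. Completing the square gives

$$J_j(M)=\beta_je^{-c_jM^2/2}\Pr\{|Y_v+M\eta_v|<M\text{ for all }v\in V\}.\tag{4.4}$$

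In this formula $c_j\ge0$, the constants $\beta_j$ take finitely many values, and the centered Gaussian vector $Y$ and the constant vector $\eta$ depend on $j$ but not on $M$. Lemma 2.4(a) applies, with $2|V|$ inequalities.

On the cube, the argument of $g_{\ell_v}$ has absolute value at least $2(|j_v|-1)M$. Since $\ell_v\le1$,

$$J_j(M)=O\Big(M^{|V|}\exp\Big(-2M^2\sum_v(|j_v|-1)_+^2\Big)\Big).$$

By Lemma 2.3 every term of $J_j$ has order at least $4\sum_v(|j_v|-1)_+^2$. The coefficient sums are bounded uniformly in $j$. Summing over $j$ therefore gives an expansion.

By the hypothesis and Lemma 2.3, the expansions for $D$ and $D'$ coincide. They are valid for all $M>0$, so the laws coincide.

We next let $M\downarrow0$. Insert (4.3) in (4.1) and substitute $y=Mx$. Group the vectors $(m_v)_{v\in V}$ according to the value of $\theta=(\pi^2/8)\sum_vm_v^2\ell_v$. Let $N(\theta)$ be the size of a group, and let $u_\theta(x)$ be the sum of $\prod_v\varphi_{m_v}(x_{v^-})\varphi_{m_v}(x_v)$ over that group. Then

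$$\Pr\{D<M\}=\sum_\theta e^{-\theta/M^2}B_\theta(M),\qquad B_\theta(M)=\sqrt{2\pi}\int_{(-1,1)^V}u_\theta(x)\,g_\rho(Mb(x))\,dx.\tag{4.5}$$

If $\rho>0$, then $B_\theta$ is an entire function. If $\rho=0$, it is a constant divided by $M$. In both cases $MB_\theta(M)$ is entire, and it is bounded on $(0,1]$ by a fixed multiple of $N(\theta)$.

We claim that $B_\theta\equiv B'_\theta$ for all $\theta$, with absent terms read as zero. Otherwise take the least $\theta$ at which they differ. The difference of these two terms is asymptotic to $\beta M^ie^{-\theta/M^2}$ for some integer $i$ and some $\beta\ne0$. All later terms together are $O(M^{-1}e^{-\theta_1/M^2})$ with $\theta_1>\theta$. This contradicts the equality of the laws.

The least $\theta$ in (4.5) is $\pi^2L/8$. For this value $u_\theta>0$ on the open cube, so $B_\theta\not\equiv0$. It follows that $L=L'$.

Finally suppose $L<1$. Then $\int u_\theta\,dx=\rho^{1/2}B_\theta(0)$, and the same calculation with $dy$ in place of $\mu$ gives

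$$\Pr\{U<M\}=\rho^{1/2}\sum_\theta e^{-\theta/M^2}B_\theta(0).$$

Thus $U$ and $U'$ have the same law, and Theorem 3.4 gives $T\cong T'$. □

**Remark 4.2.** The condition $L<1$ cannot be dropped. Let $P$ be uniform on $[0,1]$, and for $0<a\le\frac12$ take

$$\mathscr C^a=\{[0,t):0\le t\le a\}\cup\{(t,1]:a\le t\le1\}.$$

The tree consists of two root edges, of lengths $a$ and $1-a$. Since $G_P((t,1])=-G_P([0,t])$, the variable $D$ has Kolmogorov's distribution for every $a$. These trees differ in the position of the root. We do not know whether there are essentially different examples with $L=1$.

Smith's classes have $L=1$ and her statistic is one-sided, so Theorem 4.1 does not cover them. They can be separated by words of one letter. The terms that do this already appear in her upper bound (Smith, 1987, (2.9)). We show that they can be read from the exact law.

**Theorem 4.3.** *Consider two of the classes (1.1), each with $k\ge3$. If the tails of their suprema $D^+$ differ by $O(e^{-\gamma M^2})$ for every $\gamma$, then the classes have the same $k$, the same $p_1$, and the same $p_2,\dots,p_k$ up to order.*

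Proof. By (1.2) they have the same $k$. Number the top of the stem 1 and the leaves $2,\dots,k$. Let $\xi_i$ be the increment of $G$ along edge $i$. Then $\sum_i\xi_i=0$ and $E\xi_i\xi_l=p_i\delta_{il}-p_ip_l$.

The probability $\Pr\{D^+<M\}$ is given by (4.1) with domain $(-\infty,M)^V$ and with only the terms $j=0,1$ of (4.2). As in (4.4), it is a finite sum of multiples of $e^{-c_jM^2/2}$ times probabilities of the kind in Lemma 2.4. By Lemma 2.3, the resulting expansion is the same for both classes.

We compute its part with $c=0$. We have $c_j=0$ exactly when $b=0$ at the point where the arguments of all the Gaussian factors vanish. Let $r$ be the number of leaves $i$ with $j_i=1$. At that point $b=2rM$ if $j_1=0$, and $b=2(1-r)M$ if $j_1=1$. So either $j=0$, or $j$ equals 1 just on the stem and on one leaf $i$.

In the second case make the substitution

$$\xi_1=2M-y_1,\qquad \xi_i=y_i+y_1-2M,\qquad \xi_l=y_l-y_1\quad(l\ne1,i).$$

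It preserves volume and turns $b(y)$ into $\sum_l\xi_l$. The part with $c=0$ is therefore $H^{(1)}+\sum_{i\ge2}H^{(i)}$, where

$$H^{(1)}(M)=\Pr\{\xi_1<M,\ \xi_1+\xi_l<M\text{ for all }l\ge2\},$$

$$H^{(i)}(M)=\Pr\{\xi_1>M,\ \xi_1+\xi_i<M,\ \xi_1-\xi_l>M\text{ for all }l\ne1,i\}.$$

No two variables in any one of these events are proportional, so (2.4) applies. Each inequality contributes one one-letter term. Its coefficient is $\pm\frac12$ times the limiting conditional probability of the other inequalities, given equality in that one. The sign is $+$ for an inequality $>M$ and $-$ for an inequality $<M$. The limits are decided by the conditional means:

- Given $\xi_1=M$, every other $\xi_l$ has negative mean. The limit is 1, both in $H^{(1)}$ and in each $H^{(i)}$.
- Given $\xi_1+\xi_i=M$, the mean of $\xi_1$ is $Mp_1/(p_1+p_i)<M$, and $\xi_l$ has negative mean for $l\ne1,i$. The limit is 1 in $H^{(1)}$ and 0 in $H^{(i)}$.
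- Given $\xi_1-\xi_l=M$, the mean of $\xi_l$ is negative, because $E\xi_l(\xi_1-\xi_l)<0$. So $\xi_1$ has mean less than $M$, and the limit is 0.

Put $a(h)=1/(h(1-h))$ and $h_i=p_1+p_i$. The one-letter terms with $c=0$ are thus

$$\tfrac12\Big((k-2)I_{(a(p_1))}-\sum_{i\ge2}I_{(a(h_i))}\Big).$$

Hence both classes have the same signed measure

$$\sigma=\sum_{i\ge2}\delta_{a(h_i)}-(k-2)\delta_{a(p_1)}.$$

The function $a$ is injective on each side of $\frac12$, and $p_1<\frac12<h_i$. If $\sigma$ has a negative atom, that atom is at $a(p_1)$. It determines $p_1$, and then $\sigma$ determines the $h_i$ with their multiplicities.

If $\sigma$ has no negative atom, then at least $k-2$ of the $h_i$ equal $1-p_1$. In that case $\sigma=\delta_{a(h)}$, where $h$ is the remaining height. Since the total length is 1, we have $h=1-(k-2)(1-2p_1)$. So again $p_1$ and all the $h_i$ are determined. □

Whether the law of $D^+$ determines the tree among all tree classes remains open.
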